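\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf PIECEWISE CONVEXIFICATION OF MULTI-OBJECTIVE PROGRAMS WHOSE WEIGHTED SUMS HAVE FEW NEGATIVE EIGENVALUES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We consider $p$ objectives on a box in $\R^m$, each the sum of a convex function and a known quadratic form. We assume that every nonnegative weighted sum of these forms has at most $k$ negative eigenvalues. We prove that any given attainable vector of objective values can then be reached to within $\varepsilon$ by solving $(2+\alpha\Delta^2/\varepsilon)^{O(k\log(2kp))}$ convex subproblems, where $\Delta$ is the diameter of the box and $-\alpha$ bounds the eigenvalues of the forms from below. The exponent is independent of the number of variables and logarithmic in the number of objectives. Uniform subdivision has exponent $m/2$, and subdivision along the negative eigendirections of all objectives has exponent up to $\min\{m,kp\}/2$. For diagonal forms we obtain the exponent $k/2$, at the price of a factor $m^k$. In the worst case, no deterministic method based on such subproblems has an exponent below $k/2$.

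\section{Introduction}

Deterministic methods for non-convex multi-objective optimization problems (MOPs) usually divide the feasible set and solve a convex relaxation on each part. The $\alpha$BB underestimators \cite{ADFN,AMF} are a standard choice, and branch-and-bound methods for MOPs are developed in \cite{EKMS,NE,WY}. Zhu, Tang and Yang \cite{ZTY} studied the resulting \emph{piecewise convexification} in its own right; see \cite{ZTY2} for one objective. They showed that its solution sets bound the $\varepsilon$-efficient set from both sides once all boxes have width of order $\sqrt{\varepsilon}$. In $m$ variables this takes on the order of $\varepsilon^{-m/2}$ boxes, even if the problem is non-convex in very few directions. This raises the question of which quantity really determines the number of convex subproblems.

For one objective the answer is classical. Vavasis \cite{Va} showed for quadratic programs that it suffices to divide along the $k$ negative eigendirections, which takes on the order of $\varepsilon^{-k/2}$ subproblems. Exact minimization is NP-hard already for $k=1$ \cite{PV}. With $p$ objectives the negative directions differ from one objective to another, and the same device gives an exponent of up to $\min\{m,kp\}/2$. Algebraic methods for quadratic systems, such as that of \cite{Bi}, require a fixed number of quadratic functions. The number of negative eigenvalues of \emph{weighted sums} has been used to describe the topology \cite{AL} and the convex hull \cite{BDS} of sets defined by quadratic inequalities. We know of no complexity bound in terms of this number whose exponent is sublinear in $p$ and independent of $m$.

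The main work of this paper is to prove such a bound. Let each $f_j(x)-x^TQ_jx$ be convex, with $Q_j$ known, and let every matrix $\sum_j\lambda_jQ_j$ with $\lambda\ge0$ have at most $k$ negative eigenvalues. Given a target $y\in\R^p$, we find a point whose objective values exceed $y$ by at most $\varepsilon$, or we certify that $y$ is not attainable.
\begin{enumerate}
\item In general, $(2+\alpha\Delta^2/\varepsilon)^{O(k\log(2kp))}$ convex subproblems suffice (Theorem \ref{thm:main}). For fixed $k$ this is quasi-polynomial in $p$ and $\alpha\Delta^2/\varepsilon$.
\item If the $Q_j$ are diagonal, the exponent of $1/\varepsilon$ is $k/2$, with an additional factor $m^k$ (Theorem \ref{thm:diag}).
\item The exponent $k/2$ is a worst-case lower bound (Proposition \ref{prop:lower}). Hence the second exponent is optimal, and the first is optimal up to a factor $O(\log(2kp))$.
\end{enumerate}
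The objectives need not share a strongly convex part or a large subspace on which they are all convex. The results apply equally to approximate feasibility for any number of non-convex constraints. It is not enough to assume that each single $Q_j$ has one negative eigenvalue, since the problem is then NP-hard for a constant $\varepsilon$ (Example \ref{ex:sat}).

Much work on piecewise relaxations seeks few pieces on which the relaxation is uniformly accurate \cite{BHH,DNL,LVZ}. With convex pieces this cannot give the bounds above, because $c_m\varepsilon^{-m/4}$ pieces may be necessary when $k=1$ (Example \ref{ex:one}). Our relaxations are allowed to remain inaccurate. We return an average of solutions of several subproblems, in which the slack of an objective in one subproblem pays for its relaxation error in another.

This paper is organized as follows. Section 2 states the assumptions and a covering lemma. Section 3 constructs the piecewise convexification and proves the averaging property. Section 4 gives the algorithms and their convergence. Section 5 contains examples and the lower bound.

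\section{Preliminaries}

Let $[p]=\{1,\dots,p\}$, $e=(1,\dots,1)$ and $t^+=\max\{t,0\}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\succeq$ and $\succ$ refer to the semidefinite order, and $A[v]=v^TAv$. The letter $C$ denotes absolute constants.

\subsection{Basic Definitions and Properties}

We consider
\[
({\rm MOP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in X=[a,b]\subset\R^m,
\]
where $f$ is continuous and $a<b$. Put $\Delta=\|b-a\|$. As in \cite{ZTY}, a point $x$ belongs to $\cX_E^{\varepsilon}$ if no $x'\in X$ satisfies $f(x')+\varepsilon e\le f(x)$ with at least one strict inequality. It belongs to $\cX_{wE}^{\varepsilon}$ if no $x'\in X$ satisfies $f(x')+\varepsilon e<f(x)$.

\begin{definition}
For $y\in\R^p$ and $\varepsilon>0$, the \emph{target problem} ${\rm TP}(y,\varepsilon)$ asks either to return $x\in X$ with $f(x)\le y+\varepsilon e$, or to declare correctly that no $x\in X$ satisfies $f(x)\le y$.
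\end{definition}

This is the additive form of the gap problem of Papadimitriou and Yannakakis \cite{PY}, the basic routine for approximating a Pareto front.

We measure cost by the number of \emph{convex subproblems}. These are minimization problems in $x$, and possibly in auxiliary variables, that involve $f$ only through the values $f_j(x)$. They must be convex for every $f$ satisfying the assumption below. An exact minimizer is returned, together with the values of $f$ there. Feasibility is tested by minimizing the largest violation, and only feasible subproblems are posed. The remaining operations, including spectral decompositions, are carried out in exact real arithmetic.

\subsection{The $\alpha$BB Method with Signed Curvature}

The $\alpha$BB method uses a lower bound on the curvature of each objective and replaces positive bounds by zero. We keep the positive curvature as well.

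\medskip\noindent{\bf Assumption (A).} We are given symmetric matrices $Q_1,\dots,Q_p$ and an integer $k\in[m]$ such that
\begin{enumerate}
\item[(A1)] $f_j(x)-Q_j[x]$ is convex on $X$ for every $j\in[p]$;
\item[(A2)] $\sum_j\lambda_jQ_j$ has at most $k$ negative eigenvalues for every $\lambda\in\R^p_+$.
\end{enumerate}
We fix $\alpha>0$ with $Q_j\succeq-\alpha I$ for all $j$. For smooth objectives, (A1) means $\nabla^2f_j\succeq 2Q_j$ on $X$. Jensen's inequality for $f_j-Q_j[\cdot]$ shows that every convex combination of points $z^t\in X$ satisfies
\begin{equation}\label{eq:jensen}
f_j\Big(\sum_t\theta_tz^t\Big)\le\sum_t\theta_tf_j(z^t)-\sum_{t<t'}\theta_t\theta_{t'}\,Q_j[z^t-z^{t'}].
\end{equation}

\subsection{Division of a Ball}

The next lemma takes the place of interval division. It is a greedy version of the sparse approximation argument of Maurey; see \cite{Ca}.

\begin{lemma}\label{lem:cover}
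Let $\tau\ge1$. Consider at most $p$ matrices $M_j\succeq0$ of rank at most $k$, and suppose that the $d$-th largest eigenvalue of each is at most $\tau/d$ for all $d$. Then one can list a set $U$ of at most $(2kp)^{C\tau}$ points with the following property. For every $v$ with $\|v\|\le1$, there is $u\in U$ such that $M_j[v-u]\le1$ for all $j$.
\end{lemma}

\begin{proof}
Let $L=1+\lfloor\log_2k\rfloor$. Order orthonormal eigenvectors of $M_j$ with positive eigenvalues by decreasing eigenvalue. For $0\le i<L$, let $\Pi_{ji}$ project onto the span of those in positions $2^i,\dots,2^{i+1}-1$, and put
\[
h_i^2=\frac{1}{16\tau}\Big(1+\frac{2^{i+1}}{L}\Big).
\]
If $\|\Pi_{ji}w\|\le2h_i$ for all $i$, then
\begin{equation}\label{eq:stop}
M_j[w]\le\sum_{i<L}\tau2^{-i}\cdot4h_i^2=\frac14\sum_{i<L}\Big(2^{-i}+\frac2L\Big)\le1.
\end{equation}

A \emph{move} of type $(j,i)$ is a vector in the range of $\Pi_{ji}$, of length at most $2h_i$, whose coordinates in the eigenbasis lie in $2^{-i/2}h_i\mathbb Z$. Its \emph{cost} is $h_i^2$. Let $U$ consist of the sums of all sequences of moves of total cost at most $1$, including the empty sequence.

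Start from $w=v$. Suppose that $\|\Pi_{ji}w\|>2h_i$ for some $(j,i)$. Round the coordinates of $2h_i\Pi_{ji}w/\|\Pi_{ji}w\|$ towards zero to obtain a move $\xi$. The rounding error has length at most $h_i$, so $\|\xi\|\ge h_i$. Comparing coordinates gives $\xi^Tw\ge\|\xi\|^2$, and hence $\|w-\xi\|^2\le\|w\|^2-h_i^2$. Replace $w$ by $w-\xi$ and repeat. The total cost cannot exceed $\|v\|^2\le1$. Thus the process stops at some $w=v-u$ with $u\in U$, and \eqref{eq:stop} applies.

There are at most $e^{4\cdot2^i}\big(\sum_{n\in\mathbb Z}e^{-n^2}\big)^{2^i}\le e^{5\cdot2^i}$ moves of type $(j,i)$; here and in the rest of this proof $e$ is Euler's number. For $\gamma=16\tau(\ln(2pL)+3L)$ we have $\gamma h_i^2\ge\ln(2pL)+6\cdot2^i$. So the sum of $e^{-\gamma\cdot{\rm cost}}$ over all moves is at most $1/2$,and its sum over all sequences is at most $2$. Therefore there are at most $2e^{\gamma}\le(2kp)^{C\tau}$ sequences of cost at most $1$.
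\end{proof}

\section{Piecewise Convexification of (MOP)}

In this section we assume (A) and take $y=0$, replacing $f$ by $f-y$. A point $x\in X$ is called \emph{feasible} if $f(x)\le0$.

\subsection{Piecewise Convex Relaxation for (MOP)}

Each objective will carry its own accuracy on each part of $X$.

\begin{definition}\label{def:piece}
A \emph{piece} consists of a compact convex set $Y\subset X$, numbers $\delta_j>0$, and quadratic polynomials $q_j(x)=N_j[x]+(\text{affine})$ such that, for all $j\in[p]$,
\[
N_j\succ0,\qquad 2Q_j+N_j\succeq0,\qquad 0\le q_j\le\delta_j\ \text{ on }Y.
\]
\end{definition}

For a piece, put $g_j=f_j+q_j$ and $P_j=Q_j+N_j$. Then
\begin{equation}\label{eq:P}
P_j\succeq\tfrac12N_j\succ0,\qquad -P_j\preceq Q_j\preceq P_j,\qquad g_j-P_j[\cdot]\ \text{ is convex}.
\end{equation}
In particular, $g_j-\delta_j$ is a convex underestimator of $f_j$ on $Y$ with error at most $\delta_j$. For $x,x'\in Y$ we have
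\[
\tfrac14N_j[x-x']=\tfrac12q_j(x)+\tfrac12q_j(x')-q_j\big(\tfrac{x+x'}2\big)\le\delta_j,
\]
and consequently
\begin{equation}\label{eq:chord}
Q_j[x-x']\ge-2\delta_j.
\end{equation}

The \emph{root piece} is given by $Y=X$, $q_j(x)=2\alpha\|x-\frac{a+b}2\|^2$ and $\delta_j=\alpha\Delta^2/2$. Its underestimators are the $\alpha$BB functions $f_j(x)+2\alpha\sum_i(a_i-x_i)(b_i-x_i)$.

The \emph{relaxed set} of a piece and its \emph{slack functions} are
\[
D=\{x\in Y:\ g_j(x)\le\delta_j\ \text{for all }j\},\qquad s_j(x)=2\delta_j-g_j(x).
\]
The set $D$ is compact and convex, and it contains every feasible point of $Y$. Each $s_j$ is concave, and $s_j\ge\delta_j$ on $D$.

The following lemma is a form of the classical ellipsoid estimate at an analytic center \cite{So}.

\begin{lemma}\label{lem:center}
Let $D\ne\emptyset$, let $\omega\in\R^p_+$ have sum $1$, and let $z$ solve the convex subproblem
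\begin{equation}\label{eq:sub}
\min_{x\in D}\ -\sum_j\omega_j\ln s_j(x).
\end{equation}
Then $H=\sum_j\omega_jP_j/s_j(z)$ satisfies $H[x-z]\le1$ for all $x\in D$.
\end{lemma}

\begin{proof}
Let $v=x-z$ and $0<t<1$. By \eqref{eq:P} and $s_j(x)\ge0$,
\[
s_j(z+tv)\ge(1-t)s_j(z)+ts_j(x)+t(1-t)P_j[v]\ge(1-t)\big(s_j(z)+tP_j[v]\big).
\]
Optimality of $z$ gives $\ln(1-t)+\sum_j\omega_j\ln\big(1+tP_j[v]/s_j(z)\big)\le0$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\subsection{One Ellipsoid for All Objectives}

We next show that, relative to a suitable ellipsoid containing $D$, the negative curvature of every objective is bounded in terms of its slack at the center.

\begin{definition}
A matrix $H\succ0$ \emph{controls} a symmetric matrix $A$ \emph{at level} $\tau>0$ if
\[
\tau\,\tr(V^THV)\ge d^2
\]
for every $d\ge1$ and every $V\in\R^{m\times d}$ with $V^TAV=-I_d$.
\end{definition}

Let $-\mu_1\le\dots\le-\mu_r<0$ be the negative eigenvalues of $H^{-1/2}AH^{-1/2}$. By eigenvalue interlacing, the least value of $\tr(V^THV)$ for a given $d\le r$ is $\sum_{l\le d}1/\mu_l$. Thus control can be tested by one spectral decomposition, and it implies
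\begin{equation}\label{eq:decay}
\mu_d\le\tau/d\qquad(1\le d\le r).
\end{equation}

The next lemma is the step that uses (A2) for weighted sums. Its proof is a random selection argument in the spirit of Bourgain and Tzafriri \cite{BT}.

\begin{lemma}\label{lem:key}
Suppose that every nonnegative combination of the symmetric matrices $A_1,\dots,A_p$ has at most $k$ negative eigenvalues. Let $B_j\succ0$ satisfy $-B_j\preceq A_j\preceq B_j$. Let $\omega\in\R_+^p$ have sum $1$, and put $H=\sum_j\omega_jB_j$. Denote by $F$ the set of $j$ for which $H$ does not control $A_j+B_j/16$ at level $272k$. Then
\[
\omega(F):=\sum_{j\in F}\omega_j\le\frac14.
\]
\end{lemma}

\begin{proof}
For $j\in F$, rescaling a matrix that violates control gives $d_j\ge1$ and $V_j\in\R^{m\times d_j}$ such that
\begin{equation}\label{eq:bad}
d_j\,V_j^T(A_j+B_j/16)V_j=-I_{d_j},\qquad \tr(V_j^THV_j)<\frac{d_j}{272k}.
\end{equation}
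The bounds on $A_j$ give $|v^TA_jw|\le(B_j[v]B_j[w])^{1/2}$. Hence
\begin{equation}\label{eq:cross}
A_j[v+w]\le(A_j+B_j/16)[v]+17B_j[w].
\end{equation}

Take any finite list $j_1,\dots,j_r$ of elements of $F$, with repetitions allowed, and put $G=\sum_ld_{j_l}A_{j_l}$. For $t=(t_1,\dots,t_r)$ with $t_l\in\R^{d_{j_l}}$, define
\[
x(t)=\sum_lV_{j_l}t_l,\qquad E[t]=\sum_ld_{j_l}B_{j_l}\big[x(t)-V_{j_l}t_l\big].
\]
Apply \eqref{eq:cross} to the $l$-th term of $G$ with $v=V_{j_l}t_l$. By \eqref{eq:bad} we obtain
\[
G[x(t)]\le-\|t\|^2+17E[t].
\]
The form $17E$ is positive semidefinite, so it has at most $17\tr E$ eigenvalues that are at least $1$. Thus $G[x(t)]$ is negative definite on a subspace of dimension at least $\sum_ld_{j_l}-17\tr E$. The map $x(\cdot)$ is necessarily injective there. Since $G$ has at most $k$ negative eigenvalues,
\begin{equation}\label{eq:list}
k\ge\sum_ld_{j_l}-17\tr E,\qquad\text{where}\quad \tr E=\sum_{l\ne l'}d_{j_l}\tr\big(V_{j_{l'}}^TB_{j_l}V_{j_{l'}}\big).
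\end{equation}

Now let each $j\in F$ occur $n_j$ times in the list, where the $n_j$ are independent Poisson variables with means $\nu_j=8k\omega_j/d_j$. The expectation of $\sum_ld_{j_l}$ is $8k\,\omega(F)$. We have $\mathbb E\,n_in_j=\nu_i\nu_j$ for $i\ne j$, and $\mathbb E\,n_j(n_j-1)=\nu_j^2$. Therefore
\[
\mathbb E\tr E=\sum_{i,j\in F}\nu_i\nu_jd_i\tr(V_j^TB_iV_j)
\le64k^2\sum_{j\in F}\frac{\omega_j}{d_j}\tr(V_j^THV_j)\le\frac{4k}{17}\,\omega(F).
\]
Taking expectations in \eqref{eq:list} yields $k\ge4k\,\omega(F)$.
\end{proof}

To pass from most objectives to all of them, we use iterative reweighting as in \cite{Cl}. Put $K=16\cdot272$.

\begin{proposition}\label{prop:ellipsoid}
Let a piece have $D\ne\emptyset$. By solving $\ell=\lceil6\log_2(2p)\rceil$ problems \eqref{eq:sub}, one obtains a \emph{center} $z\in D$ and a matrix $H\succ0$ such that
\begin{enumerate}
\item[(i)] $H[x-z]\le1$ for all $x\in D$;
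\item[(ii)] $H$ controls $Q_j+P_j/16$ at level $Kk\,s_j(z)$ for every $j\in[p]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give every objective the initial weight $1$. In round $i=1,\dots,\ell$, normalize the weights to have sum $1$ and obtain $z^i$ and $H^i$ from Lemma \ref{lem:center}. Say that $j$ \emph{fails} in this round if $H^i$ does not control $Q_j+P_j/16$ at level $272k\,s_j(z^i)$. Double the unnormalized weight of each objective that fails.

Apply Lemma \ref{lem:key} with $A_j=Q_j/s_j(z^i)$ and $B_j=P_j/s_j(z^i)$. It shows that the total weight grows by a factor of at most $5/4<2^{1/3}$ in each round. If $j$ fails $r$ times, then $2^r\le p\,2^{\ell/3}$, and so $r\le\ell/2$. Define
\[
z=\frac1\ell\sum_iz^i,\qquad H=\frac1{4\ell}\sum_iH^i.
\]
For $x\in D$, both $x$ and $z$ lie in the ellipsoid $H^i[\cdot-z^i]\le1$. Thus $H^i[x-z]\le4$, which proves (i).

Fix $j$ and let $S$ be the set of rounds in which it does not fail. Then $|S|\ge\ell/2$, and concavity gives $\sum_{i\in S}s_j(z^i)\le\ell s_j(z)$. If $V^T(Q_j+P_j/16)V=-I_d$, the Cauchy--Schwarz inequality yields
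\[
\tr(V^THV)\ge\frac{d^2}{4\ell\cdot272k}\sum_{i\in S}\frac1{s_j(z^i)}
\ge\frac{d^2}{4\ell\cdot272k}\cdot\frac{(\ell/2)^2}{\ell s_j(z)}=\frac{d^2}{Kk\,s_j(z)}.
\]
This proves (ii).
\end{proof}

Call the objective $j$ \emph{tight} in a piece with center $z$ if $s_j(z)<10\delta_j$, and \emph{loose} otherwise. We improve the accuracy of the tight objectives only.

\begin{proposition}\label{prop:divide}
From a piece with $D\ne\emptyset$ and the pair $(z,H)$, one can construct at most $(2kp)^{Ck}$ pieces, called its \emph{children}, whose sets have union $D$. In every child the accuracy of a tight objective is $\delta_j/4$, and that of a loose objective is $\delta_j$.
\end{proposition}

\begin{proof}
Let $j$ be tight. Let $\widetilde M_j\succeq0$ be the negative part of $H^{-1/2}(Q_j+P_j/16)H^{-1/2}$, and put $M_j=H^{1/2}\widetilde M_jH^{1/2}$. Since $Q_j+P_j/16\succeq Q_j$, the rank of $M_j$ is at most $k$. Moreover $\frac{17}{16}Q_j+\frac1{16}N_j+M_j\succeq0$. As $N_j$ and $M_j$ are positive semidefinite, this implies
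\begin{equation}\label{eq:new}
Q_j+\tfrac1{16}N_j+M_j\succeq0.
\end{equation}

By Proposition \ref{prop:ellipsoid}(ii) and \eqref{eq:decay}, the matrices $16\widetilde M_j/\delta_j$ satisfy the hypothesis of Lemma \ref{lem:cover} with $\tau=160Kk$. Apply that lemma in the coordinates $v=H^{1/2}(x-z)$, in which $D$ lies in the unit ball. It gives at most $(2kp)^{Ck}$ points $u$ such that the sets
\[
Y_u=\{x\in D:\ M_j[x-u]\le\delta_j/16\ \text{ for all tight }j\}
\]
cover $D$. On $Y_u$, keep $q_j$ for loose $j$. For tight $j$, replace it by
\[
q_j'(x)=\tfrac18q_j(x)+2M_j[x-u].
\]
Then $0\le q_j'\le\delta_j/4$ on $Y_u$. Its quadratic part $N_j'=\frac18N_j+2M_j$ is positive definite, and $2Q_j+N_j'\succeq0$ by \eqref{eq:new}.
\end{proof}

\subsection{Convergence of the Averaged Centers}

An objective may stay loose through any number of divisions. So the accuracies need not tend to zero, and a relaxed set may contain points that are far from feasible. Nevertheless, a geometrically weighted average of the centers is nearly feasible.

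\begin{theorem}\label{thm:average}
Consider pieces numbered $0,\dots,T-1$, starting at the root, each a child of the preceding one and each with a nonempty relaxed set. Let $z^0,\dots,z^{T-1}$ be their centers. Then
\begin{equation}\label{eq:avg}
\bar z=\frac1{2^T-1}\sum_{t=0}^{T-1}2^tz^t
\qquad\text{satisfies}\qquad
f(\bar z)\le\frac{3\alpha\Delta^2}{2^T-1}\,e.
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$, let $\theta_t=2^t/(2^T-1)$, and let $\delta^t$ be the accuracy of objective $j$ in piece $t$. Define $\delta^T$ by the rule of Proposition \ref{prop:divide}. For $t<t'$, both $z^t$ and $z^{t'}$ belong to the set of piece $t$. Hence \eqref{eq:jensen} and \eqref{eq:chord} give
\[
f_j(\bar z)\le\sum_{t=0}^{T-1}\theta_t\big(f_j(z^t)+2\delta^t\big).
\]
Put $\beta_t=\theta_t\delta^t$ for $0\le t\le T$, and recall that $f_j\le g_j$ on each piece.

If $j$ is tight in piece $t$, then $f_j(z^t)\le\delta^t$ and $\beta_{t+1}=\beta_t/2$. The $t$-th term is at most $3\beta_t=6(\beta_t-\beta_{t+1})$.

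If $j$ is loose in piece $t$, then $f_j(z^t)\le-8\delta^t$ and $\beta_{t+1}=2\beta_t$. The $t$-th term is at most $-6\beta_t=6(\beta_t-\beta_{t+1})$.

The sum telescopes, and $f_j(\bar z)\le6\beta_0=3\alpha\Delta^2/(2^T-1)$.
\end{proof}

\section{Algorithm and Convergence}

\subsection{General Curvature Matrices}

\noindent{\bf Algorithm 1} (for ${\rm TP}(y,\varepsilon)$).
\begin{enumerate}
\item Replace $f$ by $f-y$ and put $T=\lceil\log_2(1+3\alpha\Delta^2/\varepsilon)\rceil$. Let the list $\mathcal L$ contain the root piece, at depth $0$.
\item If $\mathcal L$ is empty, declare that the target is not attainable and stop.
\item Remove a piece from $\mathcal L$. If its relaxed set is empty, go to Step 2. Otherwise compute $(z,H)$ by Proposition \ref{prop:ellipsoid}.
\item If the piece has depth $T-1$, return the average \eqref{eq:avg} along its path from the root and stop.
\item Add its children from Proposition \ref{prop:divide} to $\mathcal L$ and go to Step 2.
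\end{enumerate}

\begin{theorem}\label{thm:main}
Under {\rm(A)}, Algorithm 1 solves ${\rm TP}(y,\varepsilon)$ for every $y\in\R^p$ and $\varepsilon>0$, using at most
\begin{equation}\label{eq:bound}
\Big(2+\frac{\alpha\Delta^2}{\varepsilon}\Big)^{Ck\log(2kp)}
\end{equation}
convex subproblems. Each has at most $m+1$ variables and $O(pT)$ constraints besides the box. The remaining work is at most \eqref{eq:bound} times a polynomial in $m$ and $p$.
\end{theorem}

\begin{proof}
A returned point has the required accuracy by Theorem \ref{thm:average}. Suppose that a feasible point $x^*$ exists. Any piece containing $x^*$ has $x^*$ in its relaxed set, and so has a child containing $x^*$. Thus $\mathcal L$ cannot become empty before a point is returned. A declaration in Step 2 is therefore correct.

The tree has at most $(2kp)^{CkT}$ pieces, and each requires at most $1+\lceil6\log_2(2p)\rceil$ subproblems. Since $T\le C\log(2+\alpha\Delta^2/\varepsilon)$, this gives \eqref{eq:bound}. Each division adds at most $2p$ constraints. The other operations are linear algebra and the enumeration in Lemma \ref{lem:cover}.
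\end{proof}

The first part of the next corollary reaches every point of the Pareto front, including those that minimize no weighted sum. The second gives two-sided inclusions of the kind studied in \cite{ZTY}, for a set whose membership can be tested.

\begin{corollary}\label{cor:eff}
Assume {\rm(A)}.
\begin{enumerate}
\item[(i)] Given $y\in\R^p$, let $t^*=\min_{x\in X}\max_j(f_j(x)-y_j)$. Within the bound \eqref{eq:bound}, one can find $x\in\cX_E^\varepsilon$ with $f(x)<y+(t^*+\varepsilon)e$. In particular, $f(x)<y+\varepsilon e$ if $y\in f(X)$.
\item[(ii)] For $0<\eta<\varepsilon$, there is a set $\mathcal A$ with $\cX_{wE}^{\varepsilon-\eta}\subset\mathcal A\subset\cX_E^\varepsilon$ whose membership is decided within the bound \eqref{eq:bound}, with $\eta$ in place of $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Compute $\bar t=\min_{x\in X}\max_j(f_j(x)+q_j(x)-y_j)$ with the polynomials $q_j$ of the root. Then $t_0:=\bar t-\alpha\Delta^2/2\le t^*\le\bar t$. For $t_i=t_0+i\varepsilon/2$ with $i=0,1,\dots$, solve ${\rm TP}(y+t_ie,\varepsilon/2)$ until a point $x$ is returned. This happens no later than at the first $t_i\ge t^*$. So at most $2+\alpha\Delta^2/\varepsilon$ calls are made, and $f(x)<y+(t^*+\varepsilon)e$. A point $x'$ with $f(x')+\varepsilon e\le f(x)$ would contradict the definition of $t^*$.

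(ii) Let $\hat x\in\mathcal A$ if Algorithm 1, applied to ${\rm TP}(f(\hat x)-\varepsilon e,\eta/2)$, declares the target unattainable. In that case $\hat x\in\cX_E^\varepsilon$. Otherwise it returns $x$ with $f(x)+(\varepsilon-\eta)e<f(\hat x)$, and so $\hat x\notin\cX_{wE}^{\varepsilon-\eta}$.
\end{proof}

\begin{remark}
Suppose that $f$ is $C^2$ and that $\sum_j\lambda_j\nabla^2f_j(x)$ has at least $m-k$ positive eigenvalues for all $x\in X$ and all nonzero $\lambda\ge0$. By compactness, (A) holds on each box of a fixed finite subdivision, with $Q_j=\frac12\nabla^2f_j(c)-\eta I$. Here $c$ is the midpoint of that box and $\eta>0$ is small. Given this subdivision, the exponent in \eqref{eq:bound} applies, with a prefactor that depends on $f$ and $X$.
\end{remark}

\subsection{Diagonal Curvature Matrices}

Now let $Q_j=-\diag(\alpha_{j1},\dots,\alpha_{jm})$, where the $\alpha_{ji}$ may have either sign. Condition (A2) says that every nonnegative combination of the rows of $(\alpha_{ji})$ has at most $k$ positive entries. It can be checked by $\binom m{k+1}$ linear programs. We show that it is enough to divide $k$ edges of $X$ at a time.

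We use the usual lifting of diagonal terms, as in \cite{BHH}. For a box $Y=[l,r]\subset X$, put
\begin{align*}
W(Y)&=\{(x,u):\ x\in Y,\ x_i^2\le u_i\le(l_i+r_i)x_i-l_ir_i\ \text{ for all }i\},\\
\sigma_i(x,u)&=u_i-x_i^2,\qquad \psi_j=\sum_i\alpha_{ji}\sigma_i,\qquad F_j(x,u)=f_j(x)-\psi_j(x,u).
\end{align*}
The set $W(Y)\subset W(X)$ is compact and convex. The map $F=(F_1,\dots,F_p)$ has convex components by (A1). Let
\[
\Gamma=\max_j\sum_i\alpha_{ji}^+(b_i-a_i)^2,\qquad
n=\max\Big\{1,\Big\lceil\sqrt{\Gamma/(2\varepsilon)}\Big\rceil\Big\},\qquad
\rho_i=\frac{(b_i-a_i)^2}{4n^2}.
\]
Then $\sum_i\alpha_{ji}^+\rho_i\le\varepsilon/2$ for all $j$.

Divide each edge of $X$ into $n$ equal intervals. For one of the resulting $n^m$ boxes $Y$ and a set $J\subset[m]$, let $Y_J$ be the box with the edges of $Y$ in the coordinates $J$ and the edges of $X$ in the others. There are at most $\sum_{r\le k}\binom mrn^r\le(1+mn)^k$ boxes $Y_J$ with $|J|\le k$. A \emph{chain} is a sequence $J_0\subset\dots\subset J_k$ with $|J_r|=r$.

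\begin{lemma}\label{lem:chain}
Fix a box $Y$ of the subdivision. For each $J$ with $|J|\le k$, choose an arbitrary point $w_J\in W(Y_J)$. Then there are a chain and a point $w\in{\rm conv}\{w_{J_0},\dots,w_{J_k}\}$ such that $\psi_j(w)\le\varepsilon/2$ for all $j$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset W(X)$ be the union of these convex hulls over all chains. It is compact. On $W(X)$, define the continuous functions
\[
\lambda_j=(\psi_j-\varepsilon/2)^+,\qquad c_i=\sum_j\lambda_j\alpha_{ji},\qquad \phi_i=c_i^+\,(\sigma_i-\rho_i)^+.
\]
By (A2), at most $k$ of the $\phi_i$ are positive at any point. For $R>0$, interpolate the points $w_J$ as in the Lov\'asz extension \cite{Lo}:
\[
\Phi_R(w)=\int_0^1w_{\{i\,:\,R\phi_i(w)>s\}}\,ds.
\]
This map is continuous on $W(X)$. The index sets in the integral are nested, so its values lie in $\mathcal K$. By Brouwer's theorem it has a fixed point $w^R\in\mathcal K$.

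Suppose that $R\phi_i(w^R)\ge1$. Then $w^R$ is a convex combination of points $w_J$ with $i\in J$. Hence $w^R\in W(Y_{\{i\}})$, and so $\sigma_i(w^R)\le\rho_i$. This gives $\phi_i(w^R)=0$, a contradiction. Thus $\phi_i(w^R)<1/R$ for all $i$.

Let $w\in\mathcal K$ be a limit point of $w^R$ as $R\to\infty$. At $w$ all $\phi_i$ vanish, so $\sigma_i\le\rho_i$ whenever $c_i>0$. Since $\sigma_i\ge0$, it follows that
\[
\sum_j\lambda_j\psi_j=\sum_ic_i\sigma_i\le\sum_ic_i^+\rho_i\le\sum_j\lambda_j\sum_i\alpha_{ji}^+\rho_i\le\frac\varepsilon2\sum_j\lambda_j.
\]
Therefore $\sum_j\lambda_j^2=\sum_j\lambda_j(\psi_j-\varepsilon/2)\le0$, and every $\lambda_j(w)$ is zero.
\end{proof}

Let $\Gamma'=\max_j\sum_i|\alpha_{ji}|(b_i-a_i)^2$ and $N=\lceil1+5k\Gamma'/\varepsilon\rceil$.

\medskip\noindent{\bf Algorithm 2} (for ${\rm TP}(y,\varepsilon)$ with diagonal $Q_j$).
\begin{enumerate}
\item For each box $Y_J$ with $|J|\le k$, find a point $w\in W(Y_J)$ with $F(w)\le y$, or discard the box if there is none.
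\item For each sequence $Y_{J_0}\supset\dots\supset Y_{J_k}$ of undiscarded boxes along a chain, examine the convex combinations $(x,u)$ of their points with weights in $N^{-1}\mathbb Z$. If $\psi_j(x,u)\le\varepsilon$ for all $j$, return $x$ and stop.
\item If no point was returned, declare that the target is not attainable.
\end{enumerate}

\begin{theorem}\label{thm:diag}
Under {\rm(A)} with diagonal $Q_j$, Algorithm 2 solves ${\rm TP}(y,\varepsilon)$ for any number of objectives, using at most
\[
(1+mn)^k\le\Big(1+m+m\sqrt{\Gamma/(2\varepsilon)}\Big)^k
\]
convex subproblems. Step 2 examines at most $(mn(N+1))^k$ combinations and does not evaluate $f$.
\end{theorem}

\begin{proof}
A returned point satisfies $f_j(x)=F_j(x,u)+\psi_j(x,u)\le y_j+\varepsilon$, by convexity of $F_j$.

Suppose that $f(x^*)\le y$, and let $Y$ be a box of the subdivision containing $x^*$. The point $(x^*,u^*)$ with $u_i^*=(x_i^*)^2$ shows that no $Y_J$ is discarded. By Lemma \ref{lem:chain}, some chain with points $w^r=(x^r,u^r)$ has a convex combination at which all $\psi_j\le\varepsilon/2$. For weights $\theta$ with sum $1$,
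\[
\sigma_i\Big(\sum_r\theta_rw^r\Big)=\sum_r\theta_r\sigma_i(w^r)+\sum_{r<r'}\theta_r\theta_{r'}(x_i^r-x_i^{r'})^2.
\]
On the simplex, the partial derivatives of the right side are bounded by $\frac54(b_i-a_i)^2$. Rounding $\theta$ to the grid moves it by at most $2k/N$ in the $\ell_1$ norm. This changes each $\psi_j$ by at most $5k\Gamma'/(2N)\le\varepsilon/2$, so Step 2 returns a point.

Finally, there are at most $(mn)^k$ sequences of boxes, and each has at most $(N+1)^k$ weight vectors.
\end{proof}

\section{Examples and Lower Bounds}

\begin{example}\label{ex:one}
Let $X=[0,1]^m$, $p=m$ and $Q_j[x]=\|x\|^2-2x_j^2$. A convex combination of these forms has diagonal entries $1-2\lambda_i$, so $k=1$. Algorithm 2 uses $O(m/\sqrt\varepsilon)$ subproblems for $\varepsilon\le1$, whatever convex functions are added to the forms.

In contrast, let $f_j=Q_j[\cdot]$, and cover $X$ by convex subsets on each of which all $f_j$ have convex underestimators with error at most $\varepsilon$. We claim that at least $c_m\varepsilon^{-m/4}$ sets are needed.

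Let $Y$ be one of them, with positive volume. The midpoint argument of \cite{LVZ} gives $2v_j^2-\|v\|^2\le4\varepsilon$ for all $j$ and all $v\in Y-Y$. By John's theorem there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\overline{Y-Y}\subset\sqrt m\,\mathcal E$. Suppose that more than $m/2$ of its semi-axes have length at least $h=\sqrt{5m\varepsilon}$, and let $\Pi$ project onto their span. Some coordinate vector $e_j$ has $\|\Pi e_j\|^2\ge(m+1)/(2m)$. Then $v=h\Pi e_j/\|\Pi e_j\|\in\mathcal E$ satisfies $2v_j^2-\|v\|^2\ge5\varepsilon$, which is impossible. So at least $m/2$ semi-axes are shorter than $h$. The volume of $Y$ is therefore $O_m(\varepsilon^{m/4})$, and the claim follows.
\end{example}

\begin{example}
Let $f_j(x)=\mu\|x\|^2+\varphi_j(u_j^Tx)+(\text{convex})$, where $\mu>0$, $\|u_j\|\le1$ and $\varphi_j''\ge-2\Theta\mu$ with $\Theta\ge1$. These are regularized non-convex losses. Take $Q_j=\mu(I-\Theta u_ju_j^T)$. A convex combination of the matrices $u_ju_j^T$ has trace at most $1$. So (A) holds with $k=\min\{m,\lfloor\Theta\rfloor\}$, for any number and any arrangement of the $u_j$.
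\end{example}

\begin{example}
A common strongly convex part is not needed. For a loopless directed graph on $[m]$, let
\[
Q_j[x]=-x_j^2+\sum_{i:\,j\to i}x_i^2.
\]
The $i$-th diagonal entry of a weighted sum is negative exactly when $\lambda_i>\sum_{j\to i}\lambda_j$. Such indices induce an acyclic subgraph. Conversely, every acyclic set occurs in this way, using weights that double along a topological order. The least $k$ is therefore the largest size of an acyclic vertex set. For a random tournament, a union bound shows that this is at most $2\log_2m+2$ with probability tending to one.
\end{example}

\begin{example}\label{ex:sat}
For a 3-SAT formula, take $X=[0,1]^m$ and the objectives $x_i-x_i^2$ for $i\in[m]$. For each clause, add the objective given by one minus the sum of its literals, where a negated variable is $1-x_i$. Every objective has at most one negative eigenvalue. If $f(x)\le e/10$, then each $x_i$ is within $0.12$ of $\{0,1\}$, and rounding satisfies every clause. Hence ${\rm TP}(0,1/10)$ decides satisfiability. A bound on the individual matrices thus cannot replace (A2), unless 3-SAT can be solved with polynomially many convex programs of this kind and polynomial additional work.
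\end{example}

The lower bound follows from the standard hidden-minimum argument \cite{NY}.

\begin{proposition}\label{prop:lower}
Let $p=1$, $X=[0,1]^m$ and $Q_1[x]=-\sum_{i\le k}x_i^2$. Consider a deterministic algorithm that accesses $f$ only through convex subproblems and point evaluations, and that solves ${\rm TP}(0,\varepsilon)$ for every $C^2$ function satisfying {\rm(A1)}. On some such function it makes at least $\lfloor1/(5\sqrt\varepsilon)\rfloor^k$ calls in total.
\end{proposition}

\begin{proof}
Write $x'=(x_1,\dots,x_k)$ and $r=\sqrt{6\varepsilon}$. The cube $[0,1]^k$ contains $\lfloor1/(5\sqrt\varepsilon)\rfloor^k$ disjoint closed balls of radius $r$. On $f\equiv2\varepsilon$ the algorithm must declare the target unattainable. Each call concerns one point, namely the returned minimizer or the point of evaluation. If there are fewer calls than balls, some ball with center $c$ contains the projection $x'$ of none of these points. Put
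\[
\tilde f(x)=2\varepsilon\Big(1-\big((1-\|x'-c\|^2/r^2)^+\big)^3\Big).
\]
This function is $C^2$, and its Hessian in $x'$ is at least $-(12\varepsilon/r^2)I=-2I$. So it satisfies (A1).

Near each of the points in question, $\tilde f$ agrees with $f$. Every returned minimizer therefore remains a local minimizer for $\tilde f$, and hence a global one by convexity. The same answers are valid for $\tilde f$, and they lead to the same declaration. That declaration is false, because $\tilde f(x)=0$ when $x'=c$.
\end{proof}

\section{Conclusions}

Under Assumption (A), the number of negative eigenvalues of the weighted sums determines the worst-case exponent for reaching a prescribed point of the Pareto front. It does so exactly for diagonal curvature matrices, and up to a factor $O(\log(2kp))$ in general. Both methods retain the positive curvature of the objectives and combine solutions from different pieces.

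The bounds count exactly solved convex subproblems for one target or reference point. They are not bit-complexity bounds, and a representation of the whole front may require many targets. The constants in Algorithm 1 are large, and we make no claim about its numerical performance. It remains open whether the factor $\log(2kp)$ can be removed from the exponent for non-diagonal matrices, at the price of a factor polynomial in $m$ and $p$ for fixed $k$.

\end{document}
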